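\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\M}{M_{\perp}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Rs}{\mathcal{R}_{s}}
\newcommand{\Rsd}{\mathcal{R}_{sd}}
\newcommand{\IM}{\mathcal{I}_{M}}
\newcommand{\Th}{\hat{T}_{2}}
\newcommand{\dt}{\,\mathrm{d}t}

\begin{document}

\title{A Short Proof of the Error Bound for Physics-Informed Neural Networks-Driven $T_{2}$ Quantification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Physics-Informed Neural Networks (PINN) can recover the relaxation time $T_2$ from a few noisy magnetic resonance images. Zhang et al.\ stated an $l_p$ bound for the relative error of this estimate. Their derivation is long, and one of its steps is valid only for $p=1$. We give a proof in three displayed formulas for all $p\ge1$, by integrating the error equation once against a power of the true signal. The proof uses no quadrature theorem and no smoothness of the noise. It gives the bound as stated whenever $p=1$ or $\int_0^Te^{-pt/T_2}\dt\ge1$. This is the exact range in which the bound holds in general: outside it the bound is false, and the same proof supplies the best correction factor. On the usual sampling grids, with a first step of at least one time unit, the stated bound holds for every $p$ and every $T_2$.
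\end{abstract}

\section{Introduction}
The transverse relaxation time $T_2$ is one of the tissue parameters measured by quantitative magnetic resonance imaging (MRI). In the heart it is a marker of edema. Its true value is not available in vivo, so an estimate is best accompanied by an error bound.

Physics-informed neural networks (PINN) \cite{raissi} fit a signal and the parameters of its differential equation together. Mishra and Molinaro \cite{mishra} bounded their generalization error by combining a stability estimate with a quadrature error, and Bai et al.\ \cite{bai} follow that approach for inverse problems in ordinary differential equations. Mao et al.\ \cite{mao} obtain small-noise parameter estimates from integrated residuals. For the Bloch equation, Zhang et al.\ \cite[Theorem~2]{zhang} stated an explicit bound on the relative error of $T_2$. Theirs is the only proof of it that we know.

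That proof occupies Equations (24)--(48) of \cite{zhang}. It differentiates the data residual and the noise separately, integrates, and then replaces every integral by an $L^p$ norm. For $p>1$ the replacement is not valid (Section~\ref{sec:range}).

Here, we replace these steps by one integration against the weight $(\M/\|\M\|_p)^{p-1}$, where $\M$ is the true signal. This weight produces the $L^p$ norms of the bound directly. Because it is monotone, it also produces the oscillation terms. The bound cannot be proved for all parameters, since it has counterexamples when $p>1$. Theorem~\ref{thm} proves it for all parameters for which it is true, and Proposition~\ref{prop} shows that there are no others.

The ingredients are not new. The error equation is Equation (36) of \cite{zhang}, and for $p=1$ our weight is constant, so the integration is then theirs. Testing an equation against a weight to identify a parameter is the modulating function method of Shinbrot \cite{shinbrot}; see \cite{asiri} for a noise analysis. The integrated decay equation was used for MRI relaxometry by Pei et al.\ \cite{pei}. The estimate for a monotone weight is the classical one of Abel and Bonnet. Our contribution is the use of this particular weight, and the exact range of validity that results.

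\section{Proposed Method}
This section fixes the notation, which follows \cite{zhang}, and then proves the bound.

\subsection{Bloch equation}
Let $M_0,T_2,T>0$, and let a dot denote $d/dt$. In one voxel the transverse magnetization is
\begin{equation}
\M(t)=M_0e^{-t/T_2},\qquad \dot M_\perp+\frac{\M}{T_2}=0,\qquad t\in[0,T].
\end{equation}
The measured signal is $M'_\perp=\M+\zeta$. The noise $\zeta$ may be any bounded measurable function.

\subsection{PINN for $T_2$ mapping}
A PINN returns an estimate $\Th>0$ and a curve $\N$, which we take to be continuous and piecewise $C^1$. The data residual and the physical residual are
\begin{equation}
\Rs:=\N-M'_\perp,\qquad \Rsd:=\dot\N+\frac{\N}{\Th}.
\end{equation}
As in \cite[Theorem~2]{zhang}, nothing is assumed about the architecture or the outcome of training.

\subsection{Theoretical analysis}
Fix $1\le p<\infty$, sampling times $t_1,\dots,t_S\in[0,T]$, weights $w_s\ge0$ and an exponent $\alpha>0$. Write $\|f\|_p=(\int_0^T|f|^p\dt)^{1/p}$ and $|f|_S=(\sum_s w_s|f(t_s)|^p)^{1/p}$.

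\begin{definition}[Training error and oscillation]
We set
\[
\mathcal E_{S,R}:=|\Rs|_S,\qquad \mathcal E_{SD,R}:=|\Rsd|_S,\qquad \mathcal I_{No}:=|\zeta|_S,\qquad \IM:=|\M|_S,
\]
and $\triangle f:=\sup_{[0,T]}f-\inf_{[0,T]}f$.
\end{definition}

\begin{definition}[Integration constants]\label{def:C}
For $f=\Rs,\ \Rsd,\ \zeta,\ \M$, let $C_f=C_S,\ C_{SD},\ C_{No},\ C_M$, respectively, be any number such that
\begin{equation}\label{eq:C}
\bigl|\,\|f\|_p^p-|f|_S^p\,\bigr|\le C_fS^{-\alpha}.
\end{equation}
\end{definition}

The constants are introduced through the same inequality in \cite{zhang}. It is not a restriction on $f$, because one may define $C_f$ by equality in \eqref{eq:C}. The theorem covers this smallest choice and every larger one. Explicit values are derived in Section~\ref{sec:quad}. We assume throughout that $\IM>C_M^{1/p}S^{-\alpha/p}$. This is implicit in \cite{zhang}, where the difference is used as a denominator.

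\begin{theorem}[Error bound of $T_2$ estimation]\label{thm}
Let $\kappa:=(M_0/\|\M\|_p)^{p-1}$. For every $\lambda\ge\kappa$,
\begin{align}\label{eq:main}
\frac{|T_2-\Th|}{T_2}\le\frac{1}{\IM-C_M^{\frac1p}S^{-\frac\alpha p}}\Bigl(&\mathcal E_{S,R}+\Th\mathcal E_{SD,R}+\mathcal I_{No}+\lambda\Th\,(\triangle\Rs+\triangle\zeta)\nonumber\\
&+C_S^{\frac1p}S^{-\frac\alpha p}+C_{No}^{\frac1p}S^{-\frac\alpha p}+\Th C_{SD}^{\frac1p}S^{-\frac\alpha p}\Bigr).
\end{align}
In particular, the bound of \cite[Theorem~2]{zhang}, which is \eqref{eq:main} with $\lambda=1$, holds whenever $\kappa\le1$. This is always so for $p=1$.
\end{theorem}

\begin{proof}
Put $\delta=(\Th-T_2)/T_2$ and $v=\N-\M=\Rs+\zeta$. The operator $\Th\frac{d}{dt}+1$ maps $\N$ to $\Th\Rsd$ and $\M$ to $-\delta\M$. Applying it to $v$ gives
\begin{equation}\label{eq:id}
\delta\M=\Rs+\zeta-\Th\Rsd+\Th\dot v.
\end{equation}
The weight $\phi=(\M/\|\M\|_p)^{p-1}$ is positive and nonincreasing, with $\phi(0)=\kappa$. Integrating by parts,
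\begin{equation}\label{eq:parts}
\Bigl|\int_0^T\phi\,\dot v\dt\Bigr|=\Bigl|\phi(T)\bigl(v(T)-v(0)\bigr)+\int_0^T(-\dot\phi)\bigl(v-v(0)\bigr)\dt\Bigr|\le\kappa\,\triangle v.
\end{equation}
Also $\int_0^T\phi\M\dt=\|\M\|_p$, and $\|\phi\|_q=1$ for $1/p+1/q=1$. Integrating \eqref{eq:id} against $\phi$ and using H\"older's inequality, we get
\begin{equation}\label{eq:cont}
|\delta|\,\|\M\|_p\le\|\Rs\|_p+\|\zeta\|_p+\Th\|\Rsd\|_p+\kappa\Th\,(\triangle\Rs+\triangle\zeta).
\end{equation}
Since $|a-b|^p\le|a^p-b^p|$ for $a,b\ge0$, each of the four norms $\|f\|_p$ in \eqref{eq:cont} is within $C_f^{1/p}S^{-\alpha/p}$ of $|f|_S$, by \eqref{eq:C}. This gives \eqref{eq:main}.
\end{proof}

Three comments on the theorem follow.

1) The range is explicit. We have
\begin{equation}
\kappa=\ell^{-\frac{p-1}{p}},\qquad \ell:=\int_0^Te^{-pt/T_2}\dt=\frac{T_2}{p}\bigl(1-e^{-pT/T_2}\bigr).
\end{equation}
Thus $\kappa\le1$ exactly when $p=1$ or $\ell\ge1$. Since $1-e^{-x}\ge x/(1+x)$ for $x\ge0$, it suffices that $1/T+p/T_2\le1$. When $p>1$ and $\ell>1$, the choice $\lambda=\kappa$ improves the bound of \cite{zhang}.

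2) The factor $\kappa$ accounts for the unit of time. An $L^p$ norm carries the unit $(\text{time})^{1/p}$, whereas $\Th\triangle\Rs$ carries the unit of time. With $\lambda=\kappa$ the bound is the same in all units. With $\lambda=1$ and $p>1$ it is not.

3) The noise is never differentiated. It may therefore be taken constant on a cell of length $w_s$ around each $t_s$, when these cells partition $[0,T]$. Then $C_{No}=0$ is allowed, and $\triangle\zeta$ is the range of the $S$ noise values.

On a given grid, sampling the weight removes the condition on $p$ and $T_2$. We treat the midpoint and trapezoidal rules named in \cite{zhang}, and the right-endpoint rule given by their weights $w_s=t_s-t_{s-1}$.

\begin{corollary}[Error bound on a sampling grid]\label{cor}
Let $(t_s,w_s)$ be the composite midpoint, right-endpoint or trapezoidal rule on a partition $0=a_0<\dots<a_n=T$. Then \eqref{eq:main} holds with $\lambda=a_1^{-(p-1)/p}$, even if the oscillations are taken over $a_0,\dots,a_n$ only. For equal cells the same is true with $\lambda=\kappa$. In particular, if $a_1\ge1$, the bound of \cite{zhang} holds for every $p\ge1$ and every $T_2>0$.
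\end{corollary}

\begin{proof}
Let $J_k$ be the $k$th cell. Then $\IM^p=\sum_k|J_k|A_k^p$, where $A_k^p$ is the midpoint value, the right-end value, or the mean of the two end values of $\M^p$ on $J_k$. In the proof above, use the step function equal to $\phi_k=(A_k/\IM)^{p-1}$ on $J_k$. It is nonincreasing and $\|\phi\|_q=1$. With $\phi_{n+1}=0$, Equation \eqref{eq:parts} becomes
\[
\Bigl|\int_0^T\phi\,\dot v\dt\Bigr|=\Bigl|\sum_{k=1}^n(\phi_k-\phi_{k+1})\bigl(v(a_k)-v(0)\bigr)\Bigr|\le\phi_1\max_k|v(a_k)-v(0)|.
\]
From $\IM^p\ge a_1A_1^p$ we get $\phi_1\le a_1^{-(p-1)/p}$. For equal cells, $(\IM/A_1)^p=\sum_k|J_k|e^{-pa_{k-1}/T_2}\ge\ell$, so $\phi_1\le\kappa$.

It remains to check that $\int_0^T\phi\M\dt$ is at least the denominator of \eqref{eq:main}. For the first two rules, $\int_{J_k}\M\dt\ge|J_k|A_k$ because $\M$ is convex and decreasing. Hence $\int_0^T\phi\M\dt\ge\IM$. For the trapezoidal rule, the substitution $u=\M(t)$ shows that $\int_{J_k}\M^p\dt\big/\int_{J_k}\M\dt$ is the mean of $u^{p-1}$ over the interval $\M(J_k)$. The mean of the convex function $u^p$ there is at most $A_k^p$, so the mean of $u^{p-1}$ is at most $A_k^{p-1}$ by Jensen's inequality. Therefore
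\[
\int_0^T\phi\M\dt\ge\frac{\|\M\|_p^p}{\IM^{p-1}}\ge\IM-\frac{C_MS^{-\alpha}}{\IM^{p-1}}\ge\IM-C_M^{\frac1p}S^{-\frac\alpha p}.\qedhere
\]
\end{proof}

\section{Results}
This section shows that the conditions above come from the statement and not from the proof. None of it is needed for Theorem~\ref{thm}.

\subsection{Numerical cardiac example}\label{sec:ex}
Measure time in seconds, and let $p=2$, $T_2=0.05$, $\Th=0.1$ and $T=0.1\ln2$. Put $u=e^{-t/\Th}\in[\frac12,1]$ and take
\[
\M=u^2,\qquad \zeta=u-u^2,\qquad \N=M'_\perp=u.
\]
Both residuals vanish, so the training loss is zero. The relative error of $\Th$ is $1$. Changing variable to $u$ gives
\[
\|\M\|_2^2=\Th\int_{1/2}^1u^3\,\mathrm du=\frac{15\,\Th}{64},\qquad
\|\zeta\|_2^2=\Th\int_{1/2}^1u(1-u)^2\,\mathrm du=\frac{5\,\Th}{192},\qquad
\triangle\zeta=\frac14.
\]
Use the midpoint rule with $\alpha=2$. Its constants are bounded in $S$ (Section~\ref{sec:quad}), so the right side of \eqref{eq:main} tends to $\frac13+2\lambda(\Th/15)^{1/2}$ as $S\to\infty$. For $\lambda=1$ this is less than $\frac12$, and the bound of \cite{zhang} fails for all large $S$. For $\lambda=\kappa$ the limit is $\frac75$, in agreement with Theorem~\ref{thm}.

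\subsection{Exact range of the bound}\label{sec:range}

\begin{proposition}[Sharpness]\label{prop}
Fix $p,T,T_2,M_0$ and $\lambda\ge0$. Inequality \eqref{eq:main} holds for all $\N$, $\Th$, $\zeta$ and all sampling rules if and only if $\lambda\ge\kappa$. In particular, the bound of \cite{zhang} holds in this generality if and only if $p=1$ or $\ell\ge1$.
\end{proposition}

\begin{proof}
Sufficiency is Theorem~\ref{thm}. Let $\lambda<\kappa$, let $\phi$ be the weight in its proof, and let $g(t)=-e^{-kt}$. As $k\to\infty$, $\int_0^T\phi\,\dot g\dt\to\phi(0)=\kappa$. Fix $k>0$ such that this integral exceeds $\lambda$. Take $\zeta=0$ and $\N=\M+\varepsilon g$, so that $\Rs=\varepsilon g$. For small $\varepsilon>0$ the function $-\dot\N=\M/T_2-\varepsilon\dot g$ is positive, and Taylor expansion gives
\[
\|\dot\N\|_p=\frac{\|\M\|_p}{T_2}-\varepsilon\int_0^T\phi\,\dot g\dt+O(\varepsilon^2)<\frac{\|\M\|_p}{T_2}-\lambda\varepsilon .
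\]
Fix such an $\varepsilon$. As $\Th\to\infty$, we have $|\delta|/\Th\to1/T_2$ and $\Rsd\to\dot\N$ uniformly. So for large $\Th$ we have $\Rsd<0$ and
\begin{equation}\label{eq:fail}
|\delta|\,\|\M\|_p>\|\Rs\|_p+\Th\|\Rsd\|_p+\lambda\Th\varepsilon .
\end{equation}
The functions $\M$, $\Rs$ and $\Rsd$ are smooth and have no zeros, so their midpoint constants for $\alpha=2$ are bounded in $S$ (Section~\ref{sec:quad}). Since $\triangle\Rs<\varepsilon$, Equation \eqref{eq:fail} shows that \eqref{eq:main} fails for large $S$.
\end{proof}

The same computation locates the gap in the earlier proof. Let $p>1$ and $g(t)=t(T-t)$. Then $\int_0^T\phi\,\dot g\dt=-\int_0^T\dot\phi\,g\dt>0$, so \eqref{eq:fail} holds with $\lambda=0$, although $\Rs(0)=\Rs(T)$. This contradicts Equation (38) of \cite{zhang}, for every $T$ and $T_2$.

\subsection{Realistic sampling}
The only exponent reported in the experiments of \cite{zhang} is $p=1$, for which $\kappa=1$. Their echo spacings are all at least $8.845$~ms. With time in milliseconds, Corollary~\ref{cor} gives their bound for every $p$ on grids with such steps.

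The oscillations in \cite{zhang} are written as extrema over $t_s\in[0,T]$, and are used there to bound differences between the times $0$ and $T$. We have accordingly taken them over $[0,T]$. They could also be read as extrema over the sampling times alone. If $0$ and $T$ are sampling times, that reading is covered for $p=1$, since \eqref{eq:parts} then involves only $v(T)-v(0)$. For $p>1$ and the trapezoidal rule it is covered by Corollary~\ref{cor}.

If an endpoint is not sampled, that reading can fail even for $p=1$. Take the functions of Section~\ref{sec:ex}, a fixed number $S$ of equally spaced midpoint or right-endpoint nodes, and let $T\to0$. Then $\Th\zeta(t)=t+O(T^2)$ and $\IM=T+O(T^2)$, while $\mathcal I_{No}$ and the smallest constants in \eqref{eq:C} are $O(T^2)$. The bound tends to $1-1/S$, but the relative error is $1$.

\section{Discussion}
\subsection{More results on integration error}\label{sec:quad}
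To evaluate the bound one needs values of the constants. Consider the midpoint rule on $S$ cells $J_s$ of length $h=T/S$. For $g\in C^2[0,T]$, two integrations by parts give
\[
\int_{J_s}g\dt-h\,g(t_s)=\frac12\int_{J_s}\operatorname{dist}(t,\partial J_s)^2\,\ddot g(t)\dt .
\]
H\"older's inequality with conjugate exponents $r,r'$ then gives the midpoint estimate of Dragomir, Cerone and Sofo \cite{dragomir}:
\begin{equation}\label{eq:mid}
\Bigl|\int_0^Tg\dt-\sum_sh\,g(t_s)\Bigr|\le K_r(g)S^{-2},\qquad
K_r(g):=\frac{T^{2+\frac1r}}{8\bigl((2r+1)S\bigr)^{\frac1r}}\sum_s\|\ddot g\|_{L^{r'}(J_s)} .
\end{equation}
The prefactor is $T^3/(24S)$ for $r=1$ and $T^2/8$ for $r=\infty$. In all cases $K_r(g)\le T^3\|\ddot g\|_\infty/8$. Thus, when $|f|^p\in C^2$, the constant $C_f=K_r(|f|^p)$ satisfies \eqref{eq:C} with $\alpha=2$ and is bounded in $S$.

The values printed in \cite[Lemma~1]{zhang} are $K_r(f)$ and not $K_r(|f|^p)$. They need not satisfy \eqref{eq:C}, as they vanish for every affine $f$. For $p>1$ they also have the wrong degree of homogeneity in $f$, so the formula must be applied to $|f|^p$. For $p=1$, however, \emph{the bound also holds with the printed values}, provided the four functions are $C^2$. In that case $\phi=1$, and integrating \eqref{eq:id} produces only signed integrals. By \eqref{eq:mid}, these satisfy
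\[
\Bigl|\int_0^Tf\dt\Bigr|\le|f|_S+K_r(f)S^{-2}\quad(f=\Rs,\ \zeta,\ \Rsd),\qquad
\int_0^T\M\dt\ge\IM-K_r(\M)S^{-2},
\]
which gives \eqref{eq:main} with $\lambda=1$ and $C_f=K_r(f)$.

\subsection{Extension of theory}
The proof of Theorem~\ref{thm} uses only the identity \eqref{eq:id} and the fact that the signal is positive and nonincreasing. It therefore applies unchanged to any positive nonincreasing $C^1$ solution of
\[
\dot U+\frac{U}{T_2}=F
\]
with a known source $F$. One sets $\Rsd=\dot\N+\N/\Th-F$ and $\kappa=(U(0)/\|U\|_p)^{p-1}$.

\section{Conclusion}
The PINN error bound for $T_2$ follows from one identity, one integration by parts and H\"older's inequality. The argument covers all $p\ge1$, all sampling rules and nonsmooth noise. It proves the bound of Zhang et al.\ on its whole range of validity, and elsewhere it gives the optimal factor by which the oscillation terms must be multiplied.

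\end{document}
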